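# An Elementary Proof of the Score-Calibrated Optimality Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-Calibrated Flow (SCF) trains a flow model to sample from an unnormalized density using only the model's own samples. It rests on a theorem of Li, Wang, Garrepalli, Ghavamzadeh, and Azizan: the only self-consistent velocity field is the flow matching velocity of the target. Their proof passes through analytic continuation and Fourier inversion, and a second transform argument handles the companion condition on densities. In this paper, we give a short real-variable proof of both results, with general coefficients and no additional hypotheses. The key idea is to extend a Stein identity from polynomials to the powers of a single bounded function, $\sin u/u$. The Weierstrass theorem on $[-1,1]$ turns these powers into a bump at any chosen point, and one integration by parts identifies the score there. The argument uses neither complex analysis nor the Fourier transform.

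## 1 Introduction

Flow matching fits a velocity field by regression on samples from a target density (Lipman et al., 2023). In maximum-entropy reinforcement learning and other sampling problems, the target $\pi\propto e^{\tau Q}$ is given by a formula, and there are no samples to regress on. One remedy is to generate endpoints with the current model and label them with the target score $\tau\nabla Q$. Training then seeks a fixed point, and one must rule out fixed points that generate the wrong density.

Known guarantees are of three kinds (Appendix A gives details). *Consistency results* show that the desired sampler is a fixed point (Blessing et al., 2026a,b; Havens et al., 2026). *Density-level uniqueness* identifies the target among samplers that reproduce the interpolant marginals of their own terminal law (Cheng et al., 2026; Li et al., 2026, Theorem 3.2). *Velocity-level uniqueness* removes this restriction. It is the main result of Li et al. (2026, Theorems 3.4 and 3.5), and theirs is the only proof we know.

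That proof has two parts. First, a rescaling near $t=0$ shows that the generated density $\rho$ satisfies the Stein identity
$$\int\big(\varphi\,\tau\nabla Q+\nabla\varphi\big)\rho\,\mathrm dy=0$$
for $\varphi(y)=e^{\xi^\top y}$ with $\xi$ small. We keep this rescaling, which is due to Li et al. Second, these test functions are shown to force $\rho=\pi$. For this they use holomorphic parameter integrals, the identity theorem on a strip, decay estimates for Fourier transforms, and Fourier inversion.

In this paper, we replace the second part by a direct passage between test functions:
$$\text{exponentials}\ \longrightarrow\ \text{polynomials}\ \longrightarrow\ \text{powers of }K\ \longrightarrow\ \text{the bump }(K-\theta)_+^2 .$$
Here $K=\sin u/u$, and $u$ is a small multiple of the distance to a chosen point. Each arrow is justified by dominated convergence.

The paper makes two contributions.

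1. **Identification by real variables.** We prove the identification step from dominated convergence, integration by parts, and the one-dimensional Weierstrass theorem. No uniqueness theorem for moments, Laplace transforms, or Fourier transforms is invoked.

2. **One argument for all optimality conditions.** We express the density and velocity conditions, in their basic and generalized forms, through one residual. A single proposition then replaces both transform arguments of Li et al. It gives the density theorem at $t>0$ and the velocity theorem at $t=0$.

## 2 Background

### 2.1 Sampling from Unnormalized Densities

Let $Q\in C^1(\mathbb R^d)$ and $\tau>0$, with $e^{\tau Q}$ integrable. The target is the probability density $\pi\propto e^{\tau Q}$, and we write $s:=\tau\nabla Q=\nabla\log\pi$ for its score. Throughout, $\|\cdot\|$ is the Euclidean norm, and integrals without a stated domain are over $\mathbb R^d$.

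### 2.2 Flow Matching

Fix schedules $\alpha,\beta\in C^1([0,1])$ that are positive on $(0,1)$ and satisfy $\alpha_0=\beta_1=0$, $\alpha_1=\beta_0=1$, and
$$\kappa_t:=\frac{\beta_t}{\alpha_t}(\dot\alpha_t\beta_t-\alpha_t\dot\beta_t)>0,\qquad t\in(0,1).$$
Given a density $\rho$, let $X_t=\alpha_tX_1+\beta_tX_0$ with independent $X_0\sim p_0=\mathcal N(0,I)$ and $X_1\sim\rho$. For $t\in(0,1)$, the posterior of $X_1$ and the conditional velocity are
$$p^\rho_{1|t}(y|x)\propto\rho(y)\exp\Big(-\frac{\|x-\alpha_ty\|^2}{2\beta_t^2}\Big),\qquad v_{t|1}(x|y)=\dot\alpha_ty+\dot\beta_t\frac{x-\alpha_ty}{\beta_t}.$$
The ideal flow model of $\rho$ is $v^\rho_t(x):=\mathbb E_{X_1\sim p^\rho_{1|t}(\cdot|x)}[v_{t|1}(x|X_1)]$.

### 2.3 Score-Calibrated Flow

SCF builds a second velocity from the same posterior and the target score:
$$\hat v^\rho_t(x):=\frac{\dot\alpha_t}{\alpha_t}x+\frac{\kappa_t}{\alpha_t}\,\mathbb E_{X_1\sim p^\rho_{1|t}(\cdot|x)}[s(X_1)].$$
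For a field $v$ and coefficients $\lambda_t,\zeta_t$, set
$$(\mathcal I^\rho_{\lambda,\zeta}v)_t:=(1-\lambda_t-\zeta_t)\,v_t+\zeta_t\,v^\rho_t+\lambda_t\,\hat v^\rho_t. \tag{1}$$
Let $\rho^v$ be the density of $Y_1$ when $\dot Y_t=v_t(Y_t)$ and $Y_0\sim p_0$. The generalized score-calibration operator of Li et al. is $\mathcal I_{\lambda,\zeta}v:=\mathcal I^{\rho^v}_{\lambda,\zeta}v$. Their basic operator is $\mathcal I:=\mathcal I_{1,0}$.

## 3 Optimality Conditions from a Single Residual

We first introduce the residual and state that it identifies the target. We then apply it to terminal densities and to velocities. Appendix B contains the regularity conditions and the proofs.

### 3.1 The Posterior Residual

Put $r_t:=\alpha_t/\beta_t$ and $c_t:=\beta_t^2/\alpha_t$. Then $r\in C^1([0,1))$, $r_0=0$, and on $(0,1)$
$$\frac{\kappa_t}{\beta_t^2}=\frac{\dot\alpha_t}{\alpha_t}-\frac{\dot\beta_t}{\beta_t}=\frac{\dot r_t}{r_t}. \tag{2}$$
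For a density $\rho$, a time $t\in[0,1)$, and $\xi\in\mathbb R^d$, define
$$w_{t,\xi}(y):=\exp\Big(\xi^\top y-\frac{r_t^2}{2}\|y\|^2\Big),\qquad \langle h\rangle_{t,\xi}:=\frac{\int h\,w_{t,\xi}\,\rho\,\mathrm dy}{\int w_{t,\xi}\,\rho\,\mathrm dy}, \tag{3}$$
whenever the integrals converge absolutely. For $t>0$, expanding the square in the posterior shows that $\langle\cdot\rangle_{t,\xi}$ is the expectation under $p^\rho_{1|t}(\cdot|c_t\xi)$. In that case $(1+\|y\|)w_{t,\xi}$ is bounded, so $\langle y\rangle_{t,\xi}$ always exists. The *posterior residual* is
$$R_t(\xi):=\big\langle s(y)+\xi-r_t^2y\big\rangle_{t,\xi}. \tag{4}$$

Let $t\in(0,1)$. From $v_{t|1}(x|y)=\frac{\dot\beta_t}{\beta_t}x+\beta_t\dot r_ty$, the relation $\beta_t=c_tr_t$, and (2), we get
$$\frac{v^\rho_t(c_t\xi)}{c_t}=\frac{\dot\beta_t}{\beta_t}\xi+r_t\dot r_t\langle y\rangle_{t,\xi},\qquad \frac{\hat v^\rho_t(c_t\xi)}{c_t}=\frac{\dot\beta_t}{\beta_t}\xi+\frac{\dot r_t}{r_t}\big(\xi+\langle s\rangle_{t,\xi}\big). \tag{5}$$
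The second expression minus the first is $\frac{\kappa_t}{\beta_t^2}R_t(\xi)$. Hence (1) becomes
$$(\mathcal I^\rho_{\lambda,\zeta}v-v)_t(c_t\xi)=(\lambda_t+\zeta_t)\,(v^\rho_t-v_t)(c_t\xi)+\lambda_t\,c_t\frac{\kappa_t}{\beta_t^2}R_t(\xi). \tag{6}$$

The residual vanishes at the target. This is a form of the target score identity (De Bortoli et al., 2024).

**Proposition 3.1.** *If $\rho=\pi$, then $R_t(\xi)=0$ for all $t\in(0,1)$ and $\xi\in\mathbb R^d$ such that $\langle\|s\|\rangle_{t,\xi}<\infty$.*

The converse is the main step. It needs only one time, which may be $t=0$.

**Proposition 3.2.** *Let $\rho$ be a $C^1$ density, let $t\in[0,1)$, and suppose that for some $\varepsilon>0$*
$$\int e^{\varepsilon\|y\|}\,w_{t,0}\,\rho\,(1+\|s\|)\,\mathrm dy<\infty. \tag{7}$$
*If $R_t$ vanishes near $\xi=0$, then $\rho=\pi$.*

The proof uses three properties of $K=\sin u/u$. Its Taylor polynomials are bounded by $e^u$, so one factor of $K$ can be expanded under the integral. It is bounded, so repeating the expansion requires no further integrability. It has a single highest peak, so a function of $K$ can isolate a point.

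### 3.2 Optimality Condition for Terminal Density

For $v=v^\rho$, only the residual remains on the right-hand side of (6). This gives the density condition.

**Theorem 3.3.** *Let $\rho$ be a $C^1$ density satisfying (10) in Appendix B.1, and let $\lambda_t\ne0$ and $\zeta_t\in\mathbb R$. Consider the condition*
$$v^\rho_t=(\mathcal I^\rho_{\lambda,\zeta}v^\rho)_t\quad\text{on }\mathbb R^d. \tag{8}$$
*If $\rho=\pi$, then (8) holds for every $t\in(0,1)$. If (8) holds for some $t\in(0,1)$, then $\rho=\pi$.*

This contains Proposition 3.3 of Li et al. Taking $\lambda=1$ and $\zeta=0$ gives their Theorem 3.2.

### 3.3 Optimality Condition for Velocity

At a general fixed point, (6) equates a rescaled difference of velocities with a multiple of $R_t$. The difference is integrable at $t=0$, while the multiplier is not. Thus $R_0$ must vanish near the origin, and the main theorem follows.

**Theorem 3.4.** *Let $v$ be admissible and satisfy the growth bound (11) and the moment bound (12) in Appendix B.1, with $t_0$ as in (11). Let $\lambda_t>0$ and $\zeta_t\ge0$ be finite measurable schedules with*
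$$\int_0^{t_0}\frac{\lambda_t}{\lambda_t+\zeta_t}\frac{\kappa_t}{\beta_t^2}\,\mathrm dt=\infty. \tag{9}$$
*Then $v=\mathcal I_{\lambda,\zeta}v$ on $(0,1)\times\mathbb R^d$ exactly when $\rho^v=\pi$ and $v=v^\pi$.*

This contains Theorem 3.5 of Li et al. For $\lambda=1$ and $\zeta=0$, condition (9) follows from (2) and $r_0=0$, so it also contains their Theorem 3.4 on the equation $v=\mathcal Iv$. Their separate assumptions on the posterior moments of $\pi$ and the admissibility of $v^\pi$ are not needed.

## 4 Conclusion

We gave a real-variable proof that score-calibrated self-consistency determines the target density and its ideal flow. Both conclusions follow from the vanishing of one residual at one time. Passing from exponentials to a bump through the powers of $\sin u/u$ removes analytic continuation and Fourier analysis from the argument.

## A Related Work

### A.1 Fixed Points of Samplers Trained on Their Own Samples

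**Consistency results.** Bridge Matching Sampler (Blessing et al., 2026a), Flow Sampling (Havens et al., 2026), and Fixed-point Flow Matching (Blessing et al., 2026b) construct iterations that leave the desired sampler fixed. The last derives this from the target score identity, which De Bortoli et al. (2024) trace back to Blachman (1965). Proposition 3.1 is that identity, and we prove it only for completeness.

**Density-level uniqueness.** Cheng et al. (2026) identify the target when a sampler reproduces the interpolant marginals on which it was trained. Theorem 3.2 of Li et al. (2026) likewise starts from the ideal flow of a candidate density. Theorem 3.4 above assumes no such agreement at intermediate times.

**Velocity-level uniqueness.** The optimality theorems reproved here are due to Li et al. (2026). So are the substitution $x=c_t\xi$, the limit of the posterior as $t\downarrow0$, and the use of the divergent integral (9). The table compares their auxiliary results with what is used here.

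| Step | Li et al. | This paper |
|---|---|---|
| Target is a fixed point | Propositions B.1 and 3.1: smooth cutoffs and a limit | Proposition 3.1: fundamental theorem of calculus |
| Identification at $t>0$ | Proposition B.2: entire extension, identity theorem, Fourier injectivity | Proposition 3.2: dominated convergence, Weierstrass theorem |
| Identification at $t=0$ | Proposition B.3: extension to a strip, identity theorem, Fourier decay and inversion | The same proposition |
| Limit $t\downarrow0$ | Proposition B.4, applied in each of two proofs | The same limit, applied once through (6) |

### A.2 Identifying a Density from Test Functions

**Stein characterizations.** Integration-by-parts identities of the kind used here go back to Stein (1981). They are known to characterize a density when compactly supported test functions are available (Mijoule et al., 2021, Proposition 3.12). The work in Proposition 3.2 is to obtain such test functions from small exponentials.

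**Moment and Laplace uniqueness.** It is classical that a measure with an exponential moment is determined by its moments. The usual proofs go through the Fourier transform (Billingsley, 1995, Section 30; de Jeu, 2003). Our argument draws on three older ideas.

- The induction on powers parallels the stepwise Taylor expansion of characteristic functions in Billingsley's Theorem 30.1.
- The use of the Weierstrass theorem follows Lerch (1903), who treated one-sided Laplace transforms through polynomials in $e^{-y}$. No nonconstant real exponential is bounded on $\mathbb R^d$, so $\sin u/u$ takes its place.
- Localization by powers of a peaked function appears in Landau (1908).

We know no reference for this combination, though its analogue for the moment problem may be folklore. None of these earlier results is assumed below.

## B Proofs of Theoretical Results

Appendix B.1 lists the hypotheses, and each later subsection repeats a statement and proves it. Besides calculus, Fubini's theorem, and dominated convergence, we use only the Weierstrass theorem: every continuous function on $[-1,1]$ is a uniform limit of polynomials.

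### B.1 Regularity Conditions

All of the following conditions are assumed by Li et al. (2026, Appendix B.1).

**Densities.** Theorem 3.3 requires
$$\mathbb E_{X_1\sim p^\rho_{1|t}(\cdot|x)}\big[\|s(X_1)\|\big]<\infty\qquad\text{for all }t\in(0,1),\ x\in\mathbb R^d. \tag{10}$$

**Velocity fields.** A field $v$ is *admissible* when it has a unique measurable flow on $[0,1]$, the law of $Y_1$ has a positive $C^1$ density $\rho^v$, and the posterior means in (1) are finite for $\rho=\rho^v$.

The growth bound asks for $t_0\in(0,1)$, $\delta>0$, and nonnegative measurable functions $a,b$ with $a/c\in L^1(0,t_0)$ and $b\in L^1(0,t_0)$, such that
$$\|v_t(x)\|\le a_t+b_t\|x\|\qquad\text{for a.e. }t\in(0,t_0)\text{ and }\|x\|\le c_t\delta. \tag{11}$$
The moment bound asks for $\varepsilon>0$ such that
$$\int e^{\varepsilon\|y\|}\rho^v\,(1+\|s\|)\,\mathrm dy<\infty. \tag{12}$$

### B.2 The Posterior Residual

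**Proposition 3.1.** *If $\rho=\pi$, then $R_t(\xi)=0$ for all $t\in(0,1)$ and $\xi\in\mathbb R^d$ such that $\langle\|s\|\rangle_{t,\xi}<\infty$.*

*Proof.* If $F\in C^1(\mathbb R^d)$ and both $F$ and $\nabla F$ are integrable, then
$$\int\nabla F\,\mathrm dy=0. \tag{13}$$
Indeed, for every $h\in\mathbb R^d$,
$$0=\int\big(F(y+h)-F(y)\big)\,\mathrm dy=\int_0^1\!\!\int h^\top\nabla F(y+\sigma h)\,\mathrm dy\,\mathrm d\sigma=h^\top\!\int\nabla F\,\mathrm dy.$$
Apply (13) to $F=w_{t,\xi}\pi$. Its gradient is $(s+\xi-r_t^2y)F$, which is integrable by hypothesis. ∎

**Proposition 3.2.** *Let $\rho$ be a $C^1$ density, let $t\in[0,1)$, and suppose that (7) holds for some $\varepsilon>0$. If $R_t$ vanishes near $\xi=0$, then $\rho=\pi$.*

*Proof.* Put $f:=w_{t,0}\,\rho$ and $g:=(s-r_t^2y)f$. Then $\nabla f-g=w_{t,0}\,\pi\,\nabla(\rho/\pi)$. Since $\rho$ and $\pi$ are both normalized, it suffices to prove $g=\nabla f$.

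The function $r_t^2\|y\|e^{\varepsilon\|y\|}w_{t,0}$ is bounded (it is zero if $t=0$), so (7) gives
$$\int e^{\varepsilon\|y\|}\big(f+\|g\|\big)\,\mathrm dy<\infty. \tag{14}$$
For $\varphi\in C^1(\mathbb R^d)$ with $|\varphi|+\|\nabla\varphi\|=O(e^{\varepsilon\|y\|})$, define the linear map
$$S[\varphi]:=\int\big(\varphi\,g+f\,\nabla\varphi\big)\,\mathrm dy.$$
The numerator of $R_t(\xi)$ is $S[e^{\xi^\top y}]$, so $S[e^{\xi^\top y}]=0$ for small $\xi$.

*Polynomials.* For $\|\xi\|\le\varepsilon/2$, each $\xi$-derivative of the integrand of $S[e^{\xi^\top y}]$ is bounded by a polynomial in $\|y\|$ times $e^{\varepsilon\|y\|/2}(f+\|g\|)$. By (14), we may differentiate under the integral any number of times. At $\xi=0$ this gives $S=0$ on every monomial, and hence on every polynomial.

*Powers of $K$.* Fix $z\in\mathbb R^d$, write $u:=\frac\varepsilon2\|y-z\|$, and let
$$K(y):=\frac{\sin u}{u}=\int_0^1\cos(\sigma u)\,\mathrm d\sigma=\sum_{j\ge0}\frac{(-1)^ju^{2j}}{(2j+1)!}.$$
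The series shows that $K$ is smooth, and the integral shows that $|K|\le1$ and $\|\nabla K\|\le\varepsilon$. The partial sums $K_N$ are polynomials in $y$, because $u^2$ is one. They satisfy $K_N\to K$ and $\nabla K_N\to\nabla K$ pointwise, with $|K_N|\le e^u$ and $\|\nabla K_N\|\le\varepsilon e^u$.

We claim that $S[PK^n]=0$ for every polynomial $P$ and every $n\ge0$. The case $n=0$ was just proved. If the claim holds for $n$, then $S[(PK_N)K^n]=0$ for all $N$. These test functions and their gradients are bounded, uniformly in $N$, by a polynomial in $\|y\|$ times $e^{\varepsilon\|y\|/2}$. By (14) and dominated convergence, $S[PK^{n+1}]=0$. This proves the claim, and so $S[q(K)]=0$ for every polynomial $q$ in one variable.

*A bump at $z$.* Fix $\theta\in(0,1)$ and let $\psi(k):=\max\{k-\theta,0\}^2$, a $C^1$ function. Applying the Weierstrass theorem to $\psi'$ and integrating gives polynomials $q_m$ with $q_m\to\psi$ and $q_m'\to\psi'$ uniformly on $[-1,1]$. Since $\nabla K$ is bounded, $q_m(K)\to\psi(K)$ uniformly, together with the gradients. Thus $S[\psi(K)]=0$.

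We have $K(z)=1$, $K<1$ elsewhere, and $K\to0$ at infinity. Hence the nonnegative function $\psi(K)$ is positive at $z$ and has compact support, which shrinks to $\{z\}$ as $\theta\uparrow1$. Applying (13) to $F=\psi(K)f$ gives
$$0=S[\psi(K)]=\int\psi(K)\,(g-\nabla f)\,\mathrm dy.$$
Divide by $\int\psi(K)\,\mathrm dy$ and let $\theta\uparrow1$. Since $g-\nabla f$ is continuous, $g(z)=\nabla f(z)$. The point $z$ was arbitrary. ∎

### B.3 Density Optimality Conditions

**Theorem 3.3.** *Let $\rho$ be a $C^1$ density satisfying (10), and let $\lambda_t\ne0$ and $\zeta_t\in\mathbb R$. If $\rho=\pi$, then (8) holds for every $t\in(0,1)$. If (8) holds for some $t\in(0,1)$, then $\rho=\pi$.*

*Proof.* By (6), condition (8) is equivalent to $R_t\equiv0$. Proposition 3.1 therefore gives the first assertion. For the second, the inequality
$$e^{\|y\|}w_{t,0}(y)\le\sum_{\xi\in\{-1,1\}^d}w_{t,\xi}(y)$$
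shows that (10) implies (7) with $\varepsilon=1$. Proposition 3.2 then gives $\rho=\pi$. ∎

### B.4 Velocity Optimality Conditions

**Theorem 3.4.** *Let $v$ be admissible and satisfy (11) and (12). Let $\lambda_t>0$ and $\zeta_t\ge0$ be finite measurable schedules satisfying (9). Then $v=\mathcal I_{\lambda,\zeta}v$ on $(0,1)\times\mathbb R^d$ exactly when $\rho^v=\pi$ and $v=v^\pi$.*

*Proof.* Write $\rho:=\rho^v$. If $\rho=\pi$, then Proposition 3.1 and (6) give $\mathcal I_{\lambda,\zeta}v-v=(\lambda+\zeta)(v^\pi-v)$. In this case $v$ is a fixed point exactly when $v=v^\pi$. So we need only show that every fixed point has $\rho=\pi$.

Let $v$ be a fixed point, and fix $\xi$ with $\|\xi\|<\min\{\delta,\varepsilon/2\}$. Since $w_{t,\xi}\le e^{\varepsilon\|y\|/2}$, dominated convergence and (12) show that $\int h\,w_{t,\xi}\,\rho\,\mathrm dy$ is continuous in $t\in[0,t_0]$ for $h=1$, $h=y$, and $h=s$. The first of these integrals is positive, so $\langle y\rangle_{t,\xi}$ and $R_t(\xi)$ are continuous on $[0,t_0]$.

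By (6),
$$\frac{\lambda_t}{\lambda_t+\zeta_t}\frac{\kappa_t}{\beta_t^2}\,R_t(\xi)=\frac{v_t(c_t\xi)}{c_t}-\frac{v^\rho_t(c_t\xi)}{c_t}.$$
By (11), the first term on the right has norm at most $a_t/c_t+\delta b_t$ for a.e. $t\in(0,t_0)$. By (5), the second is bounded on $(0,t_0)$. The left-hand side is therefore integrable on $(0,t_0)$.

The scalar factor on the left is bounded on $[t_1,t_0]$ for each $t_1\in(0,t_0)$. By (9), its integral over $(0,t_1)$ is infinite. Continuity of $R_t(\xi)$ at $t=0$ thus forces $R_0(\xi)=0$. Condition (12) is (7) at $t=0$, so Proposition 3.2 gives $\rho=\pi$. ∎

If (11) is assumed only for almost every pair $(t,x)$, Fubini's theorem and the same argument give $R_0(\xi)=0$ for almost every small $\xi$. This suffices, because $R_0$ is continuous near the origin by (12).
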